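# Learning Poisson-like spike counts in networks of non-leaky integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Why is the variance of a cortical neuron's spike count close to its mean? In network models, their ratio usually depends on the chosen synaptic strengths and noise level. Here we show that it can instead be set by plasticity. We study the voltage-based rule that Brendel et al. proposed for learning precise spike codes, in fully connected networks of non-leaky integrate-and-fire neurons with white noise and instantaneous synapses of either sign. At every equilibrium of the rule, the long-window count covariance is exactly $2/\beta-1$ times that of independent Poisson neurons, apart from a term whose rank is at most twice the dimension of the signal. The factor depends only on the parameter $\beta\in(0,2)$ of the rule, however weak or correlated the (nondegenerate) noise. It equals one when spikes return the voltages to rest on average. Given net excitatory drive and a specific decreasing learning rate, the count distribution comes to obey the same law at most times, almost surely and from any initial weights. For a scalar signal and weak noise, this variability coexists with a population code more precise than any linearly decoded Poisson code. In a homogeneous network with unreliable synapses, the rule also produces the $1/\sqrt K$ synaptic scaling of classical balanced networks.**

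&nbsp;

The spike counts of cortical neurons vary from trial to trial, and the ratio of variance to mean, the Fano factor, is typically of order one [1, 2]. Much is known about how networks can fire irregularly. A balance of excitation and inhibition yields irregular and weakly correlated spike trains [2–4], and unreliable synapses keep the Fano factor constant over a wide range of rates [5]. However, these mechanisms leave its value open. In balanced networks it passes smoothly from below one to above one as synapses grow stronger, and nothing singles out the Poisson value [6].

The question is sharpest in spike coding networks, where each spike corrects the error of a population readout [7, 8]. Brendel, Bourdoukan, Vertechi, Machens and Denève derived local rules for learning such codes [9]. In their simulations, the spike trains came to resemble independent Poisson processes just as the code became precise. They attributed this to small perturbations that change the order in which neurons fire. That explains why there is variability, but not how much. Later work has analyzed the effects of noise and delays on the readout [10] and the limits of the feedforward learning rule [11]. Why should a rule that is designed for precision produce the variability of a Poisson process?

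To make the question precise, we consider $N$ neurons with voltages $V$ and cumulative spike counts $n$, which follow

$$dV=\big(Fc(t)-\ell(V)\big)\,dt+d\xi+\Omega\,dn. \tag{1}$$

The signal $c(t)\in\mathbb R^d$ is deterministic and bounded. The feedforward matrix $F$ is fixed and has rank $d<N$. The noise $\xi$ is white, with positive definite covariance $Q$ per unit time, and $\ell$ is a leak current. A spike of neuron $k$ adds the column $\Omega_k$ of recurrent weights to the voltages, so that $\Omega_{kk}$ is the neuron's reset. As long as some voltage is at or above the threshold $T>0$, the neuron with the largest voltage fires. Ties are broken uniformly at random.

The recurrent rule of [9], without its quadratic cost term, acts whenever neuron $k$ spikes:

$$\Omega_{ik}\leftarrow\Omega_{ik}-\varepsilon\,(\beta V_i+\Omega_{ik}). \tag{2}$$

Here $V_i$ is the voltage just before the spike, and we let the spike be transmitted with the updated weight. We assume $0<\beta<2$ and write

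$$\kappa=2/\beta-1 .$$

For $\beta=1$, the rule asks that the voltage after a spike be at rest on average, and $\kappa=1$.

The mechanism is easiest to see for a voltage pattern $z$ that receives no signal, $z^\top F=0$. Noise increases $(z\cdot V)^2$ at the rate $z^\top Qz$. A spike of neuron $k$ changes it by $2(z\cdot V)(z\cdot\Omega_k)+(z\cdot\Omega_k)^2$. Once learning has come to rest, the mean voltage at these spikes is $-\Omega_k/\beta$, so the mean change is $-\kappa(z\cdot\Omega_k)^2$. Without leak, gains and losses must cancel. If the neurons fire at rates $\rho_k$, then

$$z^\top Qz=\kappa\sum_k\rho_k\,(z\cdot\Omega_k)^2. \tag{3}$$

Both sides have a second meaning. For the voltages to stay in range, the weighted count $\sum_k(z\cdot\Omega_k)n_k$ has to cancel the accumulated noise. The left side is therefore its variance per unit time. The sum on the right is the variance that it would have if the neurons were independent Poisson processes.

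To state the full result, we let $\rho$ be the diagonal matrix of rates and define

$$Q_x=(F^\top Q^{-1}F)^{-1},\qquad J=-\Omega^{-1}F,\qquad D=-Q_xF^\top Q^{-1}\Omega .$$

The matrix $J$ contains the slopes of the tuning curves, and $D$ is a decoder, with $DJ=I$. We call a fixed matrix $\Omega$ an *equilibrium* if three conditions hold: $\mathbb E|V(t)|^2=o(t)$; the rates $\rho_k=\lim\mathbb E\,n_k(t)/t$ exist and are positive; and the expected sum of $\beta V+\Omega_k$ over the spikes of each neuron $k$ up to time $t$ is $o(t)$. In the first theorem, the noise may include zero-mean fluctuations of synaptic transmission, and we assume finite moments on bounded time intervals. All proofs are in the Supplementary Information.

**Theorem 1.** *Let $\Omega$ be an equilibrium.*

*(a) Without leak, $\Omega$ is invertible, and the count covariance $S=\lim\operatorname{Cov}n(t)/t$ is*

$$S=\kappa\,(I-JD)\,\rho\,(I-JD)^\top+JQ_xJ^\top. \tag{4}$$

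*In particular, at least $N-2d$ eigenvalues of $\rho^{-1/2}S\rho^{-1/2}$ equal $\kappa$, while $DSD^\top=Q_x$.*

*(b) Let the leak be $\ell(V)=\lambda V$ with $\lambda>0$, let $r$ be the spike trains filtered with $e^{-\lambda t}$, and let $z\neq0$ satisfy $z^\top F=0$. Let $\theta^2$ be the time average of $\mathbb E(z\cdot V)^2$, divided by its value $z^\top Qz/2\lambda$ in the absence of spikes. If $\theta<1$, the time-averaged variance of $z\cdot\Omega r$, divided by its value for independent Poisson neurons with the same rates, lies between $\kappa\frac{1-\theta}{1+\theta}$ and $\kappa\frac{1+\theta}{1-\theta}$.*

For $\beta=1$, the first term in Eq. 4 is the covariance of independent Poisson counts from which the readout error has been projected out. The second term has the form of information-limiting correlations [12]. It is the error that the best linear unbiased observer of the input currents would already make. Weak noise makes this error small, but it does not reduce $\kappa$. The rule sets the gain in the directions that carry no signal so that noise of any strength is amplified to the Poisson level.

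Can a network actually learn this state? Its weights may change during volleys of spikes, it may start out unstable, and it need not approach an equilibrium. We can bypass all three problems if the learning rate at a neuron's $j$-th spike is

$$\varepsilon_j=\frac1{1+(2-\beta)j}. \tag{5}$$

For $\beta=1$, each synapse then simply keeps a running average. With this rate, the voltages and weights together obey an exact balance equation along every trajectory. We say that a statement holds *for all but a fraction $\eta$ of times* if its exceptions have upper density at most $\eta$ in $[0,\infty)$.

**Theorem 2.** *Let the noise be Brownian, and let the weights follow Eqs. 2 and 5 from any initial weights and voltages. Assume net excitatory drive: for some vector $a$ with positive entries, $a\cdot Fc(t)\ge1$ at all times. For every $\eta>0$ there is an $L_0$ with the following property. Let $L\ge L_0$, and let the leak be zero or, more generally, Lipschitz with $|\ell|\le1/L$. Then, almost surely, for all but a fraction $\eta$ of times $s$, the matrix $\Omega(s)$ is invertible and*

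$$\Big|\,n(s+L)-n(s)-J\int_s^{s+L}c\,dt-\sqrt L\,g\,\Big|\le\eta\sqrt L .$$

*Given the history up to time $s$, the vector $g$ is Gaussian with mean zero. At the same times, its covariance $S(s)$ is within $\eta$ of the right side of Eq. 4. Here $J$ and $D$ are computed from $\Omega(s)$, and $\rho_k=n_k(s)/s$. These rates eventually lie between two positive constants that do not depend on $\eta$ or $L$.*

The theorem concerns the spiking network itself, at finite size and without a mean-field approximation. Individual neurons may be inhibited by the signal, since only a weighted sum of their inputs must be positive. Note that variance is compared with the mean rate since the start of learning. We do not prove that the weights or the momentary rates converge.

We can now show that variable neurons and a precise code are learned together. Consider identical neurons that encode a scalar signal, so that $F$ is a column of ones and $0<c_0\le c(t)\le c_1$.

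**Corollary.** *For these neurons, under the assumptions of Theorem 2 and without leak, let $Q$ be any positive definite matrix with norm $\sigma^2\le c_0T/N$. For every $\eta>0$ there is a constant $C$, depending only on $\beta$, $\eta$ and $c_1/c_0$, such that the following hold almost surely.*

*(i) The mean population rate is eventually at most $Cc_0/T$.*

*(ii) Fix any $L>0$, and let $\bar D_k=-\frac1N\sum_i\Omega_{ik}(s)$. For all but a fraction $\eta$ of times $s$,*

$$\Big|\,\bar D\cdot\big(n(s+L)-n(s)\big)-\int_s^{s+L}c\,dt\,\Big|\le C\big(T+\sigma\sqrt{L/N}\big).$$

*(iii) For all but a fraction $\eta$ of times $s$, there is a set of at least $(1-\eta)N$ neurons such that, for all $k,l$ in this set,*

$$\Big|\frac{S_{kl}(s)}{\sqrt{\rho_k\rho_l}}-\kappa\,\delta_{kl}\Big|\le\frac CN .$$

With $m=c_0L/T$, a window contains $O(m)$ spikes on average, and the relative readout error is $O\big(1/m+1/(N\sqrt m)\big)$. By the Cauchy–Schwarz inequality, an unbiased linear readout of $m$ independent Poisson spikes has a relative standard deviation of at least $1/\sqrt m$. Yet for $\beta=1$, most neurons and pairs have Poisson variances and correlations to within $O(1/N)$.

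The noise need not come from outside. Suppose that each synapse between two neurons transmits independently with probability $p>0$ and amplitude $\Omega_{ik}/p$, so that $\Omega_{ik}$ is its mean efficacy. Resets are reliable, and Eq. 2 acts on the mean efficacy. For identical neurons, we can then solve for the equilibrium.

**Theorem 3.** *Consider non-leaky neurons that start at rest and receive a common constant drive $c>0$ and independent Brownian noise of intensity $\sigma^2<\kappa\beta Tc$. Let $v=(1-p)/p$, and assume $\sigma>0$ or $p<1$. Among the matrices with $\Omega_{kk}=-\beta T$ and $\Omega_{ik}=-w$ for $i\ne k$, where $0\le w<\beta T$, exactly one is an equilibrium. It is given by*

$$\kappa(\beta T-w)^2=v(N-1)w^2+\frac{\sigma^2}{c}\big(\beta T+(N-1)w\big). \tag{6}$$

*Within this family, the mean drift of the rule points toward the equilibrium. At equilibrium, all long-window Fano factors lie in $[\kappa(1-1/N),\kappa]$, and all count correlations lie in $[-1/(N-1),0]$.*

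Eq. 6 connects two regimes that are usually obtained by choosing different weights by hand [10]. With reliable synapses and $\sigma\to0$, we find $w\to\beta T$. Each spike then resets the whole population, as in tightly balanced networks [7]. With unreliable synapses and $\sigma=0$, we find

$$w=\frac{\beta T}{1+\sqrt{v(N-1)/\kappa}},\qquad\text{so that}\qquad \frac wp\sim T\sqrt{\frac{\beta(2-\beta)}{(1-p)K}}$$

as $K=pN$ grows at fixed $p$. This is the $1/\sqrt K$ scaling that classical balanced networks assume [3] and that has been reported in cultured neurons [13]. These weights do not depend on $c$, so the Fano factor is the same at every stimulus intensity without further learning. The Fano factor of the summed population count is at most $(1-p)/K$. Nor does the variability need very long windows to appear. On average, each count's deviation from the population mean stays within $2/\beta$ spikes of a random walk with the predicted variance, whatever the noise level and network size.

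In summary, we have shown that a local rule fixes the count variability of a non-leaky spiking network at a value that depends only on the rule. Several ingredients are known. Moreno-Bote obtained the count covariance $\Omega^{-1}Q\Omega^{-\top}$ of non-leaky networks with given weights, and the constancy of the Fano factor under synaptic failures [5]. For $\beta=1$, the equilibrium condition is the centroid condition of quantization theory [14], and our balance equation is related to the updating formula for sums of squares [15]. Eq. 3 is a fluctuation–dissipation relation, similar in spirit to those for stochastic gradient descent [16]. To our knowledge, the resulting Poisson law, its emergence from arbitrary initial weights, and the learned scaling in Eq. 6 are new.

The results have clear limits. They concern counts, and do not imply exponential interspike intervals. For a linear leak we have only the equilibrium bound of Theorem 1b. Delays, permanently missing connections, sign constraints and feedforward plasticity are not covered. The theorems therefore suggest an explanation for the excitatory–inhibitory simulations of [9], but do not apply to them directly.

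Within these limits, the theory suggests three experimental tests. First, a lasting change in input noise should alter Fano factors only until the recurrent synapses have adapted, and blocking their plasticity should make the alteration persist. Second, imposed noise correlations should be removed, except for a component tied to the tuning curves. Third, the Fano factor should be predictable from a purely synaptic measurement, namely the ratio $\beta$ of the voltage dependence of plasticity to its weight dependence.

# Supplementary Information

Spikes that occur at the same instant are processed one after another, and we call them a volley. Initial values refer to the state before any spike. Norms are Euclidean or operator norms.

## 1. The covariance formula

Let $\Omega$ be invertible, and let $G$ be any left inverse of $F$. Put

$$P=I-FG,\qquad D=-G\Omega,\qquad \Pi=I-JD=\Omega^{-1}P\Omega,\qquad S=\Omega^{-1}Q\Omega^{-\top}.$$

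Then $PF=0$, $DSD^\top=GQG^\top$, and

$$\Pi S\Pi^\top-\kappa\,\Pi\rho\Pi^\top=\Omega^{-1}P\big(Q-\kappa\,\Omega\rho\Omega^\top\big)P^\top\Omega^{-\top}. \tag{S1}$$

The decoder in the main text corresponds to $G=Q_xF^\top Q^{-1}$. For this choice, $GQ=Q_xF^\top$ and $GQG^\top=Q_x$. Expanding gives $PQP^\top=Q-FQ_xF^\top$, and hence

$$S=\Pi S\Pi^\top+JQ_xJ^\top. \tag{S2}$$

Eq. 4 thus holds for this $S$ whenever the right side of Eq. S1 vanishes.

## 2. Equilibria: proof of Theorem 1

Here $\xi$ is a Brownian motion, possibly degenerate, plus a kick $\chi$ at each spike. Each kick has mean zero given the past and the identity of the spiking neuron, and $\mathbb E\,\xi(t)\xi(t)^\top/t\to Q$. The initial voltages are deterministic. On bounded time intervals, the number of spikes and the supremum of $|V|$, including within volleys, are assumed to have finite moments of all orders.

At a spike of neuron $k$, the conditional mean change in $VV^\top$ is

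$$V\Omega_k^\top+\Omega_kV^\top+\Omega_k\Omega_k^\top+\operatorname{Cov}\chi .$$

The expected kick covariances and the Brownian covariance add up to $\mathbb E\,\xi\xi^\top$. For $z^\top F=0$, Itô's formula therefore gives

$$\mathbb E(z\cdot V(t))^2-(z\cdot V(0))^2=\mathbb E(z\cdot\xi(t))^2-2\lambda\int_0^t\mathbb E(z\cdot V)^2+\mathbb E\sum_{\text{spikes}}\Big[2(z\cdot V)(z\cdot\Omega_k)+(z\cdot\Omega_k)^2\Big]. \tag{S3}$$

At an equilibrium, the expected sum of $V$ over the spikes of neuron $k$ is $-t\rho_k\Omega_k/\beta+o(t)$. Dividing by $t$, we obtain

$$\kappa\,z^\top\Omega\rho\Omega^\top z=z^\top Qz-\lim_{t\to\infty}\frac{2\lambda}t\int_0^t\mathbb E(z\cdot V)^2 . \tag{S4}$$

**(a)** Let $\lambda=0$. Integrating Eq. 1 gives $\Omega n(t)=V(t)-V(0)-F\int_0^tc-\xi(t)$. Since $\mathbb E|V(t)|^2=o(t)$, we have $\Omega\operatorname{Cov}(n(t))\Omega^\top/t\to Q$. As $Q$ is positive definite, $\Omega$ is invertible and $S=\Omega^{-1}Q\Omega^{-\top}$.

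Eq. S4 applies to every $z$ in the range of $P^\top$, so the right side of Eq. S1 vanishes. Eq. 4 now follows from Eq. S2. The range of $S-\kappa\rho$ lies in the span of the columns of $J$ and $\rho D^\top$, so its rank is at most $2d$.

**(b)** Let $O(t)=\int_0^te^{-\lambda(t-s)}d\xi(s)$. Solving Eq. 1 shows that $z\cdot\Omega r$ and $z\cdot V-z\cdot O$ differ by a deterministic term. The time-averaged variance of $z\cdot O$ is $A=z^\top Qz/2\lambda$, and that of $z\cdot V$ is at most $\theta^2A$. By the triangle inequality in $L^2$, the lower and upper limits of the time-averaged variance of $z\cdot\Omega r$ lie between $(1-\theta)^2A$ and $(1+\theta)^2A$.

For independent Poisson neurons, the variance is $z^\top\Omega\rho\Omega^\top z/2\lambda$. By Eq. S4, this equals $(1-\theta^2)A/\kappa$. Taking the ratio proves the claim. ∎

## 3. An exact balance for the plastic network

In Sections 3–5, we work under the assumptions of Theorem 2, with $L\ge\max(1,2|a|)$. Constants $C$ may depend on $N,F,Q,T,\beta,a$ and $\sup|c|$, but not on $L$, the leak or the initial state. "Eventually" means almost surely for all sufficiently large times. Define

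$$H=VV^\top+\kappa\sum_k(n_k+1)\,\Omega_k\Omega_k^\top .$$

**Lemma 1.** *At the $j$-th spike of neuron $k$, let $u=\beta V+\Omega_k$, evaluated before the spike. Then $H$ decreases by exactly $\beta^{-1}\varepsilon_j(1-\varepsilon_j)\,uu^\top$.*

*Proof.* After projecting onto an arbitrary vector, we may treat $V$, $\omega=\Omega_k$ and $u$ as scalars. Write $\varepsilon=\varepsilon_j$. The new values are $\omega'=\omega-\varepsilon u$ and $V'=V+\omega'$. Eq. 5 gives $\beta\kappa j=1/\varepsilon-1$ and $\beta\kappa(j+1)=1/\varepsilon+1-\beta$. Since $\beta V=u-\omega$, the change in $\beta H$ is

$$2(u-\omega)(\omega-\varepsilon u)+\Big(\frac1\varepsilon+1\Big)(\omega-\varepsilon u)^2-\Big(\frac1\varepsilon-1\Big)\omega^2=-\varepsilon(1-\varepsilon)u^2 .\qquad∎$$

Let $R(t)$ be the sum of these positive semidefinite decrements up to time $t$, and let $b=Fc-\ell(V)$. Applying Itô's formula between spikes, we find

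$$H(t)+R(t)=H(0)+Qt+\int_0^t(Vb^\top+bV^\top)\,ds+M(t), \tag{S5}$$

where $M(t)=\int_0^t(V\,d\xi^\top+d\xi\,V^\top)$.

This identity also shows that the process is well defined. A neuron fires only when $V_k\ge T$, so its reset satisfies

$$\Omega_{kk}'+\beta T\le(1-\varepsilon_j)(\Omega_{kk}+\beta T).$$

Because $\sum_j\varepsilon_j=\infty$, there is a number $j_*$, depending on the initial weights, such that

$$\Omega_{kk}\le-\beta T/2\quad\text{once } n_k\ge j_*,\qquad\text{and hence}\qquad \sum_kn_k\le Nj_*+C\operatorname{tr}H. \tag{S6}$$

Stop the process just after its $m$-th spike. Eq. S5, localization and Gronwall's inequality bound $\mathbb E\operatorname{tr}H(t)$ independently of $m$. By Eq. S6, the probability of $m$ spikes by time $t$ tends to zero as $m\to\infty$. Every bounded interval therefore contains finitely many spikes.

## 4. Bounds on voltages and weight changes

**Lemma 2.** *Eventually, $\int_0^t|V|\,ds$, $\sup_{s\le t}\operatorname{tr}H(s)$ and $\sum_kn_k(t)$ are all at most $Ct$. The bound on $H$ also holds within volleys. Moreover, $M(t)=o(t)$.*

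*Proof.* Let $y=a\cdot V$ and $h=a^\top Ha\ge y^2$. Between spikes, all voltages are below $T$. Since $a$ has positive entries, it follows that $y\le C$ and $|V|\le C(1+|y|)$. Also $\frac12\le a\cdot b\le C$, so $2y\,(a\cdot b)\le C-|y|$. Eq. S5 then gives

$$h(t)+\int_0^t|y|\,ds\le h(0)+Ct+a^\top M(t)\,a .$$

Let $Z(t)$ be $t$ plus the running supremum of the left side. The quadratic variation of $a^\top Ma$ is at most

$$C\int_0^ty^2\le C\sup_{s\le t}|y|\int_0^t|y|\le CZ^{3/2}.$$

A continuous local martingale is a time-changed Brownian motion. Its running supremum is therefore almost surely $O\big((1+\text{quadratic variation})^{3/5}\big)$. Thus $Z\le h(0)+Ct+O(Z^{9/10})$. Since $Z\ge t$, we conclude that eventually $Z\le Ct$.

It follows that $\int_0^t|V|\le Ct$ and $\int_0^t|V|^2\le Ct^{3/2}$, so $\sup_{s\le t}\|M(s)\|=O(t^{9/10})$. The trace of Eq. S5 now bounds $H$, which can only decrease within a volley. Eq. S6 bounds the counts. ∎

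**Lemma 3.** *Eventually, the lengths of all weight updates up to time $t$ sum to at most $C\sqrt t$. Moreover, $R(t)=o(t)$.*

*Proof.* Fix a neuron $k$ and a large $t$. Let $\omega_j$ be its weight column after its $j$-th spike, and let $V^{(j)}$ and $u_j$ be the values of $V$ and $u$ before that spike. For $j\le n_k(t)$, Lemma 2 gives

$$|\omega_j|\le C\sqrt{t/(j+1)},\qquad |u_j|\le C\sqrt t .$$

The neuron that fires has the largest voltage, and this voltage is positive. At its spikes, therefore, $|V_i|\le2V_k-V_i$ for all $i$, and so

$$|V^{(j)}|\le\phi(V^{(j)}),\qquad\text{where } \phi(V)=2NV_k-\sum_iV_i .$$

The function $\phi$ is linear, and Eq. 2 reads $\beta\varepsilon_jV^{(j)}=\omega_{j-1}-\omega_j-\varepsilon_j\omega_{j-1}$. We apply $\phi$ and sum over $j_0<j\le n_k(t)$. The differences telescope, and $\varepsilon_j|\omega_{j-1}|\le C\sqrt t\,j^{-3/2}$. Hence

$$\sum_{j_0<j\le n_k(t)}\varepsilon_j|u_j|\le C\sqrt{t/(j_0+1)} .$$

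Taking $j_0=0$ proves the first claim.

For any fixed $j_0$, the spikes with $j>j_0$ contribute at most $Ct/\sqrt{j_0+1}$ to $\operatorname{tr}R(t)$. There are at most $Nj_0$ other spikes in the whole trajectory, and they contribute a finite amount. Letting first $t$ and then $j_0$ tend to infinity proves the second claim. ∎

## 5. Learning: proof of Theorem 2

We write $\operatorname{dens}$ for the upper density of a set of times $s$. We write $\Delta$ for the increment over a window $(s,s+L']$, where $0<L'\le L$. Integrals without limits run over this window.

**Counts cancel the input.** By Eq. 1,

$$\Omega(s)\,\Delta n=-F\!\int c-\Delta\xi+E,\qquad E=\Delta V+\int\ell-\sum_{\text{spikes}}\big(\Omega_k'-\Omega_k(s)\big), \tag{S7}$$

where $\Omega_k'$ is the column with which a spike is transmitted. By Lemma 2, the time averages of $|\Delta V|$ and $\sum_k\Delta n_k$ are eventually at most $C$ and $CL'$. The leak term has norm at most one.

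The last term of $E$ is bounded by the number of spikes in the window times the summed length of their updates. The first factor has a bounded time average. The time average of the second tends to zero by Lemma 3. This term therefore exceeds any given positive constant only on a set of density zero. Markov's inequality now gives, for $A\ge1$,

$$\operatorname{dens}\{|E|>A\}\le C/A,\qquad \operatorname{dens}\{|\Delta n|>AL'\}\le C/A. \tag{S8}$$

**The input is rarely small in a given direction.** Let $z(s)$ be a unit vector that is a measurable function of $\Omega(s)$. Given the history up to time $s$, the variable $z\cdot\Delta\xi$ is Gaussian with variance at least $L'/C$. The event $|z\cdot(F\int c+\Delta\xi)|\le2A$ thus has conditional probability at most $CA/\sqrt{L'}$. Almost surely,

$$\operatorname{dens}\Big\{\Big|z\cdot\Big(F\!\int c+\Delta\xi\Big)\Big|\le2A\Big\}\le CA/\sqrt{L'} . \tag{S9}$$

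To pass from probability to density, integrate the indicator of the event over $s\in[iL',(i+1)L']$. This bounded variable is determined by the history up to time $(i+2)L'$, and we have bounded its mean given the history up to time $iL'$. The strong law for bounded martingale differences, applied separately to even and odd $i$, gives Eq. S9. The same argument turns Gaussian tail bounds for $\Delta\xi$ into density bounds.

**Every neuron keeps firing.** Choose $z(s)$ orthogonal to all columns of $\Omega(s)$ except the $k$-th. If $\Delta n_k=0$, then Eq. S7 gives $|z\cdot(F\int c+\Delta\xi)|\le|E|$. For $L'\ge1$, Eqs. S8 and S9 with $A=L'^{1/4}$ yield

$$\operatorname{dens}\{\Delta n_k=0\}\le CL'^{-1/4}.$$

Fix $L'=L_*$ so that this bound is at most $\frac12$, and require $L\ge L_*$. Then

$$L_*\,n_k(t+L_*)\ge\int_0^t\Delta n_k\,ds\ge\big(\tfrac12-o(1)\big)t .$$

Eventually, therefore, $1/(3L_*)\le\rho_k\le C$. Since $\operatorname{tr}H(t)\le Ct$, the weights are eventually bounded as well.

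**The weights are invertible at most times.** Now choose $z(s)$ to minimize $|\Omega(s)^\top z|$. Suppose that this minimum is at most $1/L'$, that $|\Delta n|\le AL'$, and that $|E|\le A$. Then Eq. S7 implies the event in Eq. S9. Taking $A=L'^{1/4}$ again, we get

$$\operatorname{dens}\{\|\Omega(s)^{-1}\|\ge L'\}\le CL'^{-1/4}\qquad(1\le L'\le L), \tag{S10}$$

where the norm is infinite for a singular matrix.

**Conclusion.** We use Eq. S10 with $L'=L^{1/8}$, Eq. S8 with windows of length $L$, and Lemma 2. Outside a set of upper density at most $CL^{-1/32}$, the three quantities $\|\Omega(s)^{-1}\|$, $|E|$ and $|V(s)|$ are all at most $L^{1/8}$. We call these times good.

Whenever $\Omega(s)$ is invertible, put $g=-\Omega(s)^{-1}\Delta\xi/\sqrt L$. Given the history, $g$ is a centered Gaussian with covariance $S(s)=\Omega(s)^{-1}Q\,\Omega(s)^{-\top}$. At good times, Eq. S7 gives

$$\Big|\Delta n-J\!\int c-\sqrt L\,g\Big|\le L^{1/4}. \tag{S11}$$

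Finally, we evaluate Eq. S5 at a good time $s$, multiply by $P$ on the left and $P^\top$ on the right, and divide by $s$. The signal disappears because $PF=0$. The leak contributes at most $C/L$ by Lemma 2. The terms $H(0)$, $M(s)$, $R(s)$, $V(s)V(s)^\top$ and $\Omega(s)\Omega(s)^\top$ are all $o(s)$. At all large good times, therefore,

$$\big\|P\big(Q-\kappa\,\Omega\rho\Omega^\top\big)P^\top\big\|\le C/L. \tag{S12}$$

By Eqs. S1 and S2, $S(s)$ differs from the right side of Eq. 4 by at most $CL^{-3/4}$. Taking $L_0$ large proves the theorem. ∎

Without leak, the left side of Eq. S12 tends to zero along the good times, for any left inverse $G$.

## 6. Precision and variability: proof of the Corollary

We choose units with $T=c_0=1$, so that $\sigma^2\le1/N$. Let $\mathbf 1$ be the vector of ones. We take $G=\mathbf 1^\top/N$ and $a=\mathbf 1/N$. Then $P$ is an orthogonal projection and $D=\bar D$. From here on, $C$ and the constants in $O(\cdot)$ depend only on $\beta$, $\eta$ and $c_1$. The $o(t)$ estimates of Section 4 remain valid for each fixed network.

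**(i)** Between spikes, $y=GV\le1$, so $2yc\le C-|y|$. We evaluate Eq. S5 along $a$, and separately take its trace against $P$, using $\operatorname{tr}Q\le1$. Eventually,

$$\frac1t\int_0^t|y|\le C,\qquad\sum_k\rho_kD_k^2\le C,\qquad\sum_k\rho_k|P\Omega_k|^2\le C. \tag{S13}$$

Every neuron fires infinitely often. By Eq. S6, eventually $\beta/2\le|\Omega_{kk}|\le|D_k|+|P\Omega_k|$. Squaring and summing with weights $\rho_k$ gives $\sum_k\rho_k\le C$.

**(ii)** Multiplying Eq. S7 by $-G$ gives $D\Delta n-\int c=G\Delta\xi-\Delta y$, up to the term caused by weight changes. That term exceeds one only on a set of density zero. The Gaussian $G\Delta\xi$ has variance at most $\sigma^2L/N$, and $|\Delta y|$ has time average at most $C$. The Gaussian tail bound and Markov's inequality prove the claim.

**(iii)** Put $A_k=J_k/\sqrt{\rho_k}$ and $B_k=\sqrt{\rho_k}\,D_k$. Then $|B|^2\le C$ by Eq. S13. We first show that $\sum_k|A_k|\le C\sqrt N$ at most times.

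The matrix $S(s)$ does not depend on the window length, so we may take $L$ as large as we wish, depending on $N$, $Q$ and $\eta$. Outside a set of upper density $\eta/2$, the time $s$ is good, $|\Delta\xi|\le L^{5/8}$, and $\Delta n_k\le n_k(s)$ for all $k$. At such times, Eq. S11 and $\int c\ge L$ give

$$|J_k|\le\Delta n_k/L+2L^{-1/4}.$$

The rates are eventually bounded below independently of $L$. For large $L$, the second term therefore contributes at most one to $\sum_k|A_k|$. For the first term, if $s\le t$,

$$\frac{\Delta n_k}{L\sqrt{\rho_k(s)}}\le\frac{3\sqrt t}{L}\Big(\sqrt{n_k(s+L)}-\sqrt{n_k(s)}\Big).$$

The average of the right side over $s\in[0,t]$ is at most $3\sqrt{n_k(t+L)/t}$. By (i) and the Cauchy–Schwarz inequality, these averages sum to at most $C\sqrt N$. After discarding a further set of upper density $\eta/2$, we thus have $\sum_k|A_k|\le C\sqrt N$.

At the remaining times, all but $\eta N$ neurons satisfy $|A_k|,|B_k|\le C/\sqrt N$. For such neurons $k$ and $l$,

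$$\frac{(\Pi\rho\Pi^\top)_{kl}}{\sqrt{\rho_k\rho_l}}=\delta_{kl}-A_kB_l-B_kA_l+A_kA_l|B|^2=\delta_{kl}+O(1/N).$$

Now write $g=\Pi g+JDg$. By Eq. S1 and the remark at the end of Section 5, the covariance of $\Pi g$ is $\kappa\Pi\rho\Pi^\top+o(1)$. The $k$-th coordinate of $JDg$, divided by $\sqrt{\rho_k}$, has standard deviation at most $|A_k|\sigma/\sqrt N=O(N^{-3/2})$. By the Cauchy–Schwarz inequality, it changes the normalized covariances by $O(N^{-3/2})$. ∎

## 7. Unreliable synapses: proof of Theorem 3

Fix $w\in[0,\beta T)$. Put $\gamma=\beta T-w$ and $W=-\Omega=\gamma I+w\mathbf 1\mathbf 1^\top$, which is positive definite. No synapse is excitatory, so the gaps $X=T\mathbf 1-V$ are nonnegative, and $X_k=0$ whenever neuron $k$ fires.

For the same reason, $\beta T(n_k(t)-1)$ is at most $ct$ plus the running maximum of that neuron's Brownian input. All the required moments are therefore finite, and $\mathbb E\,n_k(t)=O(1+t)$. The transmission kick $\chi$ is bounded and has mean zero. At a spike of neuron $k$, its coordinates $i\ne k$ are independent with variance $vw^2$. Constants in this section may depend on all parameters of the network.

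**The voltages stay in range.** For a constant $\Lambda$ to be chosen, put $Y=X-\Lambda\mathbf 1$ and $\Phi=Y^\top W^{-1}Y$. A spike of neuron $k$ adds $W_k-\chi$ to $Y$, where $W_k$ is the $k$-th column of $W$. It changes $\Phi$ by

$$-2\Lambda-2\chi^\top W^{-1}Y+(W_k-\chi)^\top W^{-1}(W_k-\chi).$$

The middle term has mean zero and is $O(\sqrt\Phi)$, and the last term is bounded, in both cases uniformly in $\Lambda$. The mean change in $\Phi^2$ is thus at most $(C_1-4\Lambda)\Phi+C_2$, with $C_1$ independent of $\Lambda$. We take $\Lambda=C_1/4$, so that each spike adds at most $C_2$ on average.

Between spikes, the drift of $\Phi$ is

$$-\frac{2c}{\gamma+Nw}\sum_i(X_i-\Lambda)+\sigma^2\operatorname{tr}W^{-1}\le C-\sqrt\Phi/C,$$

because $X\ge0$. The drift of $\Phi^2$ is then at most $C\Phi-\Phi^{3/2}/C$, which is bounded above. Hence $\mathbb E\,\Phi(t)^2=O(1+t)$, and $\mathbb E|V(t)|^2=o(t)$.

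Taking expectations in Eq. 1 shows that every neuron has the rate $\nu=c/(\gamma+Nw)$. The noise covariance is therefore $Q=qI$, with

$$q=\sigma^2+v(N-1)w^2\nu .$$

**The drift of the rule.** Let $P=I-\mathbf 1\mathbf 1^\top/N$. At a spike of neuron $k$,

$$2\,PV\cdot P\Omega_k+|P\Omega_k|^2=-\frac{2\gamma}N\sum_iX_i+\gamma^2\Big(1-\frac1N\Big).$$

We sum Eq. S3, which holds for any fixed weights, over an orthonormal basis of the range of $P$, and divide by $t$. It follows that the mean gap $\bar X$ of one neuron at the spikes of another exists. By symmetry it is the same for all pairs, and it satisfies

$$q+\nu(\gamma^2-2\gamma\bar X)=0 .$$

The reset has zero drift, since $\beta V_k+\Omega_{kk}=0$ at each spike of neuron $k$. Per unit time and unit learning rate, the drift of $w$ is

$$\nu\big(\beta(T-\bar X)-w\big)=\nu(\gamma-\beta\bar X)=\frac{\beta}{2\gamma}\big(\kappa\nu\gamma^2-q\big).$$

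This has the sign of the left side of Eq. 6 minus its right side. That difference is strictly decreasing in $w$. It is positive at $w=0$ because $\sigma^2<\kappa\beta Tc$, and negative at $w=\beta T$ because $\sigma>0$ or $v>0$. There is thus exactly one equilibrium in the family, and the drift points toward it.

**The counts at equilibrium.** Here $q=\kappa\nu\gamma^2>0$, so Section 2 gives

$$S=qW^{-2}=\kappa\nu\left[I-\Big(1-\frac{\gamma^2}{(\gamma+Nw)^2}\Big)\frac{\mathbf 1\mathbf 1^\top}N\right].$$

The bounds on Fano factors and correlations follow directly. ∎

Two further statements in the main text follow from this solution. First, the Fano factor of the population count is $\kappa\gamma^2/(\gamma+Nw)^2$. For $\sigma=0$, Eq. 6 bounds it by $v/N=(1-p)/K$.

Second, Eq. 1 gives the exact identity $Pn=P\xi/\gamma-PV/\gamma$. Each coordinate of $P\xi/\gamma$ is a martingale whose variance grows at the long-run rate $\kappa\nu(1-1/N)$. Also, $|(PV)_i|\le X_i+\frac1N\sum_lX_l$, and $\bar X=\gamma/\beta$ at equilibrium. Averaged over neurons and over the spike times of the population, the remainder $|(PV)_i|/\gamma$ is therefore at most $2/\beta$.
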